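# Bounding Deep RNN Gradients through a Single Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herranz-Celotti and Rouat bound the variance of the parameter update of a recurrent network with $L$ layers and $T$ time steps. Their bound grows as $\frac1T\binom{T+L+2}{T}$ when the transition derivatives have expected spectral radius one, and linearly in $T$ when the expected radius is a half. We derive both bounds by induction on one scalar recursion, with no sum over gradient paths and no limit theorem. Of the assumptions in the original proof we keep only that the update has norm at most one. That assumption already gives the two rates with a crude constant, so we also prove a constant proportional to the learning rate, whose size depends on how well the radii predict the norms. Two examples show that this dependence cannot be removed, and that the statement is false if nothing is assumed beyond the radii. Under a second moment condition, the same recursion dispenses with small updates, and for a weight of a half it gives a bound independent of both time and depth.

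## I. Introduction

Gradients in a recurrent neural network (RNN) are classically controlled by bounding one product of Jacobians [2], [3]. In a deep RNN they travel through time and depth, and many such products are added. Leifert et al. [4] traced the explosion in multidimensional LSTM cells to the number of lattice paths, and prevented it with convex combinations. Turkoglu et al. [5] designed a stackable cell whose two Jacobians have average singular value a half, and Pöppel et al. [6] normalize the transitions at each node of an acyclic graph. Herranz-Celotti and Rouat [1] formulated a criterion for arbitrary cells, the Local Stability Condition (LSC), and their main theorem turns it into a bound on the variance of the parameter update.

The proof in [1] is the only one we know of. For radius one, it expands the gradient over paths, applies the arithmetic-geometric mean inequality to each path, invokes Bernstein's law of large numbers, and counts the paths. A second argument treats a half, and a third passes from norms to radii. We instead carry the derivative forward in time and take one expectation per step. The forward recursion is that of real-time recurrent learning [7], written out for deep networks in [8]. Ribeiro et al. [9] used forward derivatives to bound gradients under a deterministic Lipschitz condition, and comparison with a nonnegative linear system is a standard tool for stacked networks, see e.g. [10]. A backward Pascal recursion appears in [1] itself. What we add is that the forward recursion settles both cases at once.

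The hypotheses need care, since [1] leaves them out of its statement and introduces them in its appendix. Without any of them the statement is false. With the assumption of small updates and an unspecified constant, it is immediate. We therefore prove an inequality that contains this reading and also keeps track of the constant, which is where the radii matter.

This note makes the following contributions:

- We prove both LSC bounds with one induction, assuming only small updates, Sec. II-B;
- We trade small updates for a second moment condition, and obtain sharp bounds, Sec. II-C;
- We show that expected radii and decaying covariances cannot by themselves give a constant proportional to the learning rate, Sec. III-A;
- We show that at fixed depth, decaying covariances of the norms give the LSC rates up to a sub-exponential factor, Sec. III-B.

The whole proof of the main theorem is App. A. It uses none of the other results.

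## II. What does one step of a deep RNN do to the gradient?

### A. Network and Notation

As in [1], for $1\le t\le T$ and $1\le l\le L$ let

$$
\boldsymbol h_{t,l}=g_h(\boldsymbol h_{t-1,l},\boldsymbol h_{t-1,l-1},\boldsymbol\theta_l),\qquad
\hat{\boldsymbol o}_t=g_o(\boldsymbol h_{t,L},\boldsymbol\theta_o). \tag{1}
$$

The inputs $\boldsymbol h_{t,0}$ and the initial states $\boldsymbol h_{0,l}$ do not depend on the parameters. The maps are differentiable, or come with surrogate derivatives. Data and parameters may have any joint distribution.

Fix a layer $l$, with $\boldsymbol\theta_l\in\mathbb R^{m_l}$. If $\mathcal L_t$ is the loss at time $t$ and $\eta>0$ is the learning rate, the update is $\Delta\boldsymbol\theta_l=-\frac\eta T\sum_t\nabla_{\boldsymbol\theta_l}\mathcal L_t$. We write $\operatorname{Var}\Delta\theta_l$ for the variance of a uniformly chosen coordinate. In the Euclidean norm,

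$$
m_l\operatorname{Var}\Delta\theta_l\le \mathbb E\|\Delta\boldsymbol\theta_l\|^2. \tag{2}
$$

Each state space carries any fixed norm, and derivatives carry the induced norms. The *transition derivatives* in time and in depth, and their norms, are

$$
A_{t,i}=\frac{\partial\boldsymbol h_{t,i}}{\partial\boldsymbol h_{t-1,i}},\qquad
B_{t,i}=\frac{\partial\boldsymbol h_{t,i}}{\partial\boldsymbol h_{t-1,i-1}},\qquad
a_{t,i}=\|A_{t,i}\|,\qquad b_{t,i}=\|B_{t,i}\|.
$$

Let $D_t$ be the partial derivative of $g_h$ with respect to $\boldsymbol\theta_l$ at time $t$ and layer $l$. Let $c\in(0,\infty]$ be an almost sure bound on $\|\partial\mathcal L_t/\partial\boldsymbol h_{t,L}\|\,\|D_s\|$ for all $s,t$. This is the constant $c_{\mathcal Loh}$ of [1].

### B. The Local Stability Condition

Write $\rho$ for the spectral radius. Suppose that $\mathbb E\rho(A_{t,i})=\alpha>0$ and $\mathbb E\rho(B_{t,i})=\beta>0$ for all $t,i$. The LSC has two cases, each with its own rate:

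$$
\Phi=\begin{cases}\dfrac1T\dbinom{T+L+2}{T}&\text{if }\alpha=\beta=1,\\[3mm]
\dfrac{T+1}{2}&\text{if }\alpha+\beta=1.\end{cases}
$$

The second case includes $\mathbb E\rho=0.5$, as well as the unequal weights that [1] allows.

To state the constant, let $\mathcal F_t$ be the $\sigma$-field generated by the numbers $a_{s,i},b_{s,i}$ with $s\le t$, with $\mathcal F_0$ trivial. The *slack* is the least $\epsilon\in[0,\infty]$ such that, almost surely and for all $t,i$,

$$
\mathbb E[a_{t,i}\mid\mathcal F_{t-1}]\le(1+\epsilon)\alpha,\qquad
\mathbb E[b_{t,i}\mid\mathcal F_{t-1}]\le(1+\epsilon)\beta. \tag{3}
$$

Since $\epsilon=\infty$ is allowed, this places no restriction on the network. App. A proves the following.

**Theorem 1 (Local Stability Condition).** *Let the network (1) satisfy either case of the LSC, and let its updates be small: $\|\Delta\boldsymbol\theta_l\|\le1$ almost surely. Then*

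$$
\operatorname{Var}\Delta\theta_l\le\frac{C}{m_l}\,\Phi,\qquad C=\min\{1,\ \eta c\,(1+\epsilon)^T\}. \tag{4}
$$

Since $C\le1$ for every $T$ and $L$, this contains the main theorem of [1]. Small updates are assumed there in both cases, in the step that bounds the variance by a norm. The assumption of decaying covariances is not needed, and (4) is an ordinary inequality, with no convergence in probability and no additive fluctuation term.

The bound with $C=1$ is trivial and does not use the radii. The substance of (4) is the second term of the minimum. For $\epsilon=0$ it gives the leading constant $\eta c/m_l$ of [1], and the factor $(1+\epsilon)^T$ is an explicit counterpart of the $O(\epsilon)$ error in that paper.

The slack vanishes, for example, when the following both hold:

- The norms equal the radii, as for scalar, diagonal, symmetric or scaled orthogonal transitions in the Euclidean norm.
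- The radii are independent across time steps, or they are deterministic. The latter is the case when the pre-training loss of [1] is zero almost surely.

The matrices themselves need not be independent, so weights may be shared through time. Moreover, $\alpha$ and $\beta$ enter the proof only through (3). It therefore also covers layers of different widths, where $\rho(B_{t,i})$ is undefined.

### C. Small updates can be traded for second moments

Running the same induction on root mean squares gives the next statement, also proved in App. A.

**Corollary 1.** *Suppose that $\mathbb E[a_{t,i}^2\mid\mathcal F_{t-1}]\le\alpha^2$ and $\mathbb E[b_{t,i}^2\mid\mathcal F_{t-1}]\le\beta^2$ for all $t,i$, where $\alpha,\beta>0$. Then, for updates of any size,*

$$
m_l\operatorname{Var}\Delta\theta_l\le
\begin{cases}\left[\dfrac{\eta c}{T}\dbinom{T+1}{L-l+2}\right]^2&\text{if }\alpha=\beta=1,\\[3mm]
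(\eta c/\beta)^2&\text{if }\alpha+\beta=1.\end{cases}
$$

For weights of a half the bound is $4\eta^2c^2$, for every length and depth. App. B shows that this value is approached as $T\to\infty$, and that the bound for weights of one is attained.

## III. Results

### A. Expected radii alone do not stabilize the update

The slack measures two effects: norms can exceed radii, and successive norms can be correlated. Both are familiar, from the joint spectral radius [11] and from linear recursions with dependent coefficients [12]. App. B shows that either one is enough to cause an exponential explosion.

**Proposition 1.** *Let $r\in\{0.5,1\}$. There are two smooth one-layer networks with $m_1=c=1$, in which every transition derivative has $\mathbb E\rho=r$, the norms are bounded, and norms two or more time steps apart are independent. In network (a) the transitions are scalars. In network (b) every radius equals $r$ surely. For both networks and every $T$:*

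1. *For every $\eta$, we have $\operatorname{Var}\Delta\theta_1\ge\eta^2\,4^{T-3}/T^2$.*
2. *For some $\eta=\eta_T$, the updates are small and $\operatorname{Var}\Delta\theta_1\ge\eta\,2^{T-3}/T$.*

By part 1, the LSC bounds fail without small updates, even when covariances vanish beyond lag one. By part 2, the constant $C$ in (4) cannot be replaced by a fixed multiple of $\eta c$. For network (a) with $r=1$, the factor $(1+\epsilon)^T$ is attained up to a polynomial in $T$.

The examples also explain why we avoid three steps of [1]. First, an average of $n$ norms can tend to one while its $n$-th power diverges. Second, a norm with $\|M\|\le\rho(M)+\epsilon$ depends on $M$, and need not serve two matrices at once. Third, the linear bound in [1] carries a factor $\hat J$, a maximum over multi-step Jacobians, which can itself grow exponentially with $T$.

### B. Decaying covariances cost a sub-exponential factor

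The probabilistic assumption of [1] does control typical updates, once the LSC is imposed on the norms. App. C proves the following, which needs neither small updates nor a bound on the slack.

**Proposition 2.** *Fix $L$, let the network run for all $t\ge1$, and take $\alpha,\beta$ from either case of the LSC. Suppose that $\mathbb Ea_{t,i}\le\alpha$, that $\mathbb Eb_{t,i}\le\beta$, and that $|\operatorname{Cov}(a_{s,i},a_{t,i})|\le\gamma_{|t-s|}$ for finite numbers $\gamma_n\to0$. Then*

$$
\|\Delta\boldsymbol\theta_l\|\le\eta c\,K_T\,\Phi,
$$

*where $K_T\ge1$ and $\mathbb E\log K_T=o(T)$. In particular, $K_T=e^{o(T)}$ in probability.*

## IV. Discussion and Conclusions

The two LSC rates come from one recursion. With weights of one it is Pascal's rule, and its solution is a binomial coefficient. With weights that sum to one it takes averages, so the largest entry grows by at most one per time step.

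The limitation lies in the hypothesis. An expected radius gives a constant proportional to the learning rate to the extent that it controls the conditional mean of a norm. The dense Jacobians of an LSTM or a GRU can have positive slack, and we make no claim that their slack is small. Proposition 1 shows that any such guarantee must use more than the expected radii. Corollary 1 suggests pre-training the norms to a half instead, which we have not tested.

## Appendix

### A. Proving both bounds with one recursion

*Proof of Theorem 1.* Assume first that $c$ and $\epsilon$ are finite. Put $d=L-l$, and let $S_{t,j}=\mathrm d\boldsymbol h_{t,l+j}/\mathrm d\boldsymbol\theta_l$ for $0\le j\le d$. The layers below $l$ do not depend on $\boldsymbol\theta_l$. Differentiating (1) therefore gives $S_{0,j}=0$ and

$$
S_{t,0}=A_{t,l}S_{t-1,0}+D_t,\qquad
S_{t,j}=A_{t,l+j}S_{t-1,j}+B_{t,l+j}S_{t-1,j-1}\quad(j\ge1).
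$$

Define scalars by $X_{0,j}=0$ and

$$
X_{t,0}=a_{t,l}X_{t-1,0}+1,\qquad
X_{t,j}=a_{t,l+j}X_{t-1,j}+b_{t,l+j}X_{t-1,j-1}\quad(j\ge1). \tag{5}
$$

Taking norms step by step gives $\|S_{t,j}\|\le X_{t,j}\max_s\|D_s\|$. The derivative of $\mathcal L_t$ with respect to $\boldsymbol\theta_l$ is $(\partial\mathcal L_t/\partial\boldsymbol h_{t,L})S_{t,d}$, so

$$
\|\Delta\boldsymbol\theta_l\|\le\frac{\eta c}{T}\sum_{t=1}^TX_{t,d}. \tag{6}
$$

Each $X_{t-1,j}$ is nonnegative and $\mathcal F_{t-1}$-measurable. By (3), the numbers $x_{t,j}=(1+\epsilon)^{-t}\,\mathbb EX_{t,j}$ satisfy

$$
x_{0,j}=0,\qquad x_{t,0}\le\alpha x_{t-1,0}+1,\qquad
x_{t,j}\le\alpha x_{t-1,j}+\beta x_{t-1,j-1}\quad(j\ge1). \tag{7}
$$

Now use induction on $t$.

- If $\alpha+\beta=1$, then $x_{t,j}\le t$. Hence $\sum_{t}x_{t,d}\le T(T+1)/2$.
- If $\alpha=\beta=1$, then $x_{t,j}\le\binom{t}{j+1}$ by Pascal's rule. Hence
$$
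\sum_{t}x_{t,d}\le\binom{T+1}{d+2}\le\binom{T+1+l}{d+2+l}\le\binom{T+L+2}{L+2}.
$$

In both cases $\sum_tx_{t,d}\le T\Phi$, so (6) gives $\mathbb E\|\Delta\boldsymbol\theta_l\|\le\eta c(1+\epsilon)^T\Phi$. This holds trivially when $c$ or $\epsilon$ is infinite. Finally, by (2), small updates and $\Phi\ge1$,

$$
m_l\operatorname{Var}\Delta\theta_l\le\mathbb E\|\Delta\boldsymbol\theta_l\|^2\le\mathbb E\|\Delta\boldsymbol\theta_l\|
\le\min\{1,\ \eta c(1+\epsilon)^T\Phi\}\le C\Phi.
$$

QED

If the initial state $\boldsymbol h_{0,l}$ is learned as part of $\boldsymbol\theta_l$, include its derivative as $D_0$ and start from $X_{0,0}=1$. The two inductive bounds then hold with $t+1$ in place of $t$. The binomial bound in (4) is unchanged, and the linear bound is at most tripled.

*Proof of Corollary 1.* Take $x_{t,j}=(\mathbb EX_{t,j}^2)^{1/2}$ instead. Applying the triangle inequality in $L^2$ to (5) and conditioning on $\mathcal F_{t-1}$ gives (7) again. By (2) and (6),

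$$
m_l\operatorname{Var}\Delta\theta_l\le\Big(\frac{\eta c}{T}\sum_{t=1}^Tx_{t,d}\Big)^2.
$$

If $\alpha=\beta=1$, the sum is at most $\binom{T+1}{d+2}$, as above. If $\alpha+\beta=1$, then $\alpha/\beta+1=1/\beta$, so induction in (7) gives $x_{t,j}\le1/\beta$. QED

### B. Networks that attain or exceed the bounds

In all the examples, norms are Euclidean, initial states are zero, and the update is evaluated at zero parameters. The loss is $\mathcal L_t=\frac12(\hat o_t-\sigma)^2$, where the target $\sigma$ is a single fair sign, independent of the inputs.

*Proof of Proposition 1.* Let $\boldsymbol u$ be the unit vector with equal positive entries. Let $s(v)=\sin(2\pi v)/(2\pi)$ act on each coordinate. For inputs $\boldsymbol v_t$ with integer entries, consider

$$
\boldsymbol h_t=rF(\boldsymbol v_{t-1})\boldsymbol h_{t-1}+r\,s(\boldsymbol v_{t-1})+\theta\boldsymbol u,\qquad \hat o_t=\boldsymbol u^\top\boldsymbol h_t.
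$$

At $\theta=0$ the state stays at zero. Hence $A_t=rF(\boldsymbol v_{t-1})$, $B_t=rI$, $D_t=\boldsymbol u$, and we may take $c=1$. The update is $\Delta\theta_1=\eta\sigma G/T$, where $G=\sum_t\boldsymbol u^\top S_{t,0}$. It has mean zero, so its variance is $\eta^2\,\mathbb EG^2/T^2$.

In both networks the matrices $A_t$ have nonnegative entries, so $G\ge\boldsymbol u^\top A_T\cdots A_2\boldsymbol u$. Let $G^*$ be the largest value of $G$, and let $q$ be its probability.

*(a)* Take width one, $F(v)=v$, and $v_t=16\zeta_t\zeta_{t+1}$, where the $\zeta_t$ are independent Bernoulli variables of mean $1/4$. Then $\mathbb E\rho(A_t)=r$, and transitions two or more steps apart are independent. The value $G^*$ is reached when $\zeta_1=\dots=\zeta_T=1$. Thus

$$
qG^*\ge4^{-T}(16r)^{T-1}\ge2^{T-3}.
$$

*(b)* Take width two and

$$
F(\boldsymbol v)=\begin{pmatrix}1&v_1\\v_2&1\end{pmatrix},
$$

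with inputs that alternate between $(4,0)$ and $(0,4)$. Each $A_t$ is deterministic and triangular, with radius $r$. Entry by entry, the $A_t$ alternately dominate $4rE_{12}$ and $4rE_{21}$, where $E_{ij}$ are the matrix units. An alternating product of $E_{12}$ and $E_{21}$ is again a matrix unit, and $\boldsymbol u^\top E_{ij}\boldsymbol u=1/2$. Thus $q=1$ and $G^*\ge\frac12(4r)^{T-1}\ge2^{T-3}$.

Part 1 now follows from $\mathbb EG^2\ge(qG^*)^2$. For part 2 choose $\eta=T/G^*$. Then $|\Delta\theta_1|\le1$, and

$$
\operatorname{Var}\Delta\theta_1\ge q=\eta\,qG^*/T\ge\eta\,2^{T-3}/T.
$$

QED

In network (a), $a_t=16r\zeta_{t-1}\zeta_t\le16r\zeta_t$, and $\zeta_t$ is independent of $\mathcal F_{t-1}$. Hence $1+\epsilon\le4$. For $r=1$ we have $qG^*\ge4^{T-2}$, so the last display gives $\operatorname{Var}\Delta\theta_1\ge\eta(1+\epsilon)^{T-2}/T$. This matches (4) up to a polynomial factor.

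For the sharpness of Corollary 1, add biases to the PascalRNN of [1]:

$$
h_{t,i}=rh_{t-1,i}+rh_{t-1,i-1}+\theta_i,\qquad \hat o_t=h_{t,L},
$$

with zero inputs. Here $m_l=c=1$ and $\Delta\theta_l=\frac{\eta\sigma}T\sum_tX_{t,d}$. For $r=1$, (5) gives $X_{t,d}=\binom t{d+1}$, so the first bound is an equality. For $r=0.5$, induction on $j$ in (5) gives $X_{t,j}\to2$ as $t\to\infty$, so the variance tends to $4\eta^2$.

### C. Bounding typical updates under decaying covariances

*Proof of Proposition 2.* For each layer $i$, set

$$
R_i=\max_I\prod_{t\in I}\frac{a_{t,i}}\alpha,\qquad
Q_i=1+\sum_{t=1}^T\frac{b_{t,i}}\beta,
$$

where $I$ ranges over the intervals of $\{1,\dots,T\}$, including the empty one. Both are at least one. Put $K_T=\prod_{i=l}^LR_iQ_i$. Unrolling (5) in time gives

$$
X_{t,0}\le R_l\sum_{s=1}^t\alpha^{t-s},\qquad
X_{t,j}\le R_{l+j}Q_{l+j}\sum_{s=1}^t\alpha^{t-s}\beta X_{s-1,j-1}\quad(j\ge1).
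$$

By induction on $j$, we get $X_{t,d}\le K_T\,x_{t,d}$, where $x$ solves (7) with equalities. App. A shows that $\sum_tx_{t,d}\le T\Phi$, so (6) gives the stated inequality.

It remains to bound $\mathbb E\log K_T$. Jensen's inequality gives $\mathbb E\log Q_i\le\log(1+T)$. For $R_i$, put $z_t=(a_{t,i}-\mathbb Ea_{t,i})/\alpha$. Then $z_t\ge-1$ and $a_{t,i}/\alpha\le1+z_t\le e^{z_t}$.

Cover $\{1,\dots,T\}$ by $\lceil T/w\rceil$ consecutive blocks of length $w$, and let $Z_k$ be the sum of $z_t$ over block $k$. Extending an interval to whole blocks adds at most $2w$ terms, each at least $-1$. Therefore

$$
\log R_i\le2w+\sum_k|Z_k|.
$$

As in the usual proof of Bernstein's law of large numbers,

$$
\mathbb EZ_k^2\le\frac{2w}{\alpha^2}\sum_{n=0}^{w-1}\gamma_n=:w^2\delta_w^2,
$$

where $\delta_w\to0$ as $w\to\infty$. Hence $\limsup_{T\to\infty}\frac1T\mathbb E\log R_i\le\delta_w$ for every $w$, and so $\mathbb E\log R_i=o(T)$. Summing over the finitely many layers gives $\mathbb E\log K_T=o(T)$. The statement in probability follows from Markov's inequality. QED
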